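\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\dt}{\Delta t}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\vol}{vol}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]

\title[Forward Euler: dimension and look-ahead]{The Forward Euler Scheme
for Nonconvex Lipschitz Differential Inclusions: Sharp Dependence on
Dimension and Look-Ahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Sandberg proved that each solution of a differential inclusion in $\R^d$
with a bounded, Lipschitz, compact-valued right-hand side is followed to
first order by a Forward Euler path, with an error constant of order
$d^2$. We replace $d^2$ by $\min\{d,\sqrt N,\sqrt{dN/\ell}\}$, where $N$
is the number of steps and the path is selected by a rule that sees the
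solution only $\ell\le N$ steps ahead. For all $d$, $N$ and $\ell$, no
deterministic rule improves on this quantity by more than an absolute
factor, even for constant right-hand sides. The upper bound
$\sqrt{dN/\ell}$ uses the recent Euclidean Steinitz--Bergstr\"om theorem.
For $\ell=0$ we give an explicit feedback rule which needs only the convex
hull of the right-hand side to be Lipschitz. Its constant is proportional
to the Carath\'eodory number $m\le d+1$ of the values. For constant
right-hand sides and $2\le m\le d$ it is the smallest constant valid for
all $N$.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
This paper sharpens the path convergence theorem of \cite{Sandberg2}. It
concerns the problem
\begin{equation}\label{eq:DI}
x'(t)\in F\big(x(t)\big),\qquad x(0)=x_0,
\end{equation}
where $F$ assigns a non-empty compact subset of $\R^d$ to each point of
$\R^d$. Solutions are absolutely continuous on $[0,T]$ and satisfy the
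inclusion almost everywhere. We write $\abs{\cdot}$ for the Euclidean
norm, $B$ for its closed unit ball, $\co$ for the convex hull and
$\mathcal H$ for the Hausdorff distance. Sums of sets are Minkowski sums.
The basic assumptions are
\begin{equation}\label{eq:Fbound}
F(x)\subset KB\quad\text{for all }x,
\end{equation}
with $K>0$, and
\begin{equation}\label{eq:FLip}
\mathcal H\big(F(x),F(y)\big)\le L\abs{x-y}\quad\text{for all }x,y.
\end{equation}
With $\dt=T/N$ and $t_n=n\dt$, an Euler path is a sequence satisfying
\begin{equation}\label{eq:FE}
\xi_{n+1}\in\xi_n+\dt F(\xi_n),\quad 0\le n\le N-1,\qquad \xi_0=x_0.
\end{equation}

Dontchev and Farkhi \cite{DF} proved first order convergence for convex
values, and Grammel \cite{Grammel} obtained order one half without
convexity. Sandberg proved order one in the nonconvex case, first for
reachable sets \cite{Sandberg1} and then for paths
\cite[Theorem 2.2]{Sandberg2}: under \eqref{eq:Fbound} and
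\eqref{eq:FLip}, each solution $x$ has an Euler path with
\begin{equation}\label{eq:Sandberg}
\max_{0\le n\le N}\abs{x(t_n)-\xi_n}\le
K\big(e^{LT}d(d+1)+2d+LTe^{LT}\big)\dt.
\end{equation}
The lower bound in \cite{Sandberg1} is only of order $\sqrt d$. The related
distance between the Euler paths of $F$ and of $\co F$ was studied by
Veliov \cite{Veliov}.

The right power of $d$ turns out to depend on how much of $x$ is known when
a step is taken. By a \emph{rule} we mean a deterministic map which assigns
an Euler path to each solution of \eqref{eq:DI}. It may depend on $F$,
$x_0$, $T$ and $N$. Its \emph{error} is
\begin{equation*}
\sup_x\ \max_{0\le n\le N}\abs{x(t_n)-\xi_n}.
\end{equation*}
A rule has \emph{look-ahead} $\ell\in\{0,\dots,N\}$ if each $\xi_{n+1}$ is
determined by the restriction of $x$ to $[0,\min\{t_{n+\ell},T\}]$. Thus
$\ell=0$ means that the rule is nonanticipative, and $\ell=N$ is no
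restriction. The construction behind \eqref{eq:Sandberg} consults a
convexified Euler path $d+1$ steps ahead.

We show that the constant in \eqref{eq:Sandberg} can be replaced by an
absolute multiple of $Ke^{LT}\kappa$, where
\begin{equation}\label{eq:kappa}
\kappa=\kappa(d,N,\ell)=\min\Big\{d,\ \sqrt N,\ \sqrt{dN/\ell}\Big\},
\end{equation}
and that the order of $\kappa$ is optimal for all $d$, $N$ and $\ell$. The
last term is omitted when $\ell=0$. For $N\ge d^2$ and a look-ahead time
$\tau=\ell\dt$ we have $\kappa=\min\{d,\sqrt{dT/\tau}\}$. The optimal
constant is therefore of order $\sqrt d$ when the whole solution is known,
and of order $d$ as soon as $\tau\le T/d$. For $\ell=0$ we also drop the
continuity of $F$, assuming only that $\co F$ is Lipschitz, and we obtain a
sharp leading constant. Our lower bounds use constant maps $F$, so we make
no claim about the optimality of the factor $e^{LT}$.

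The bound $\sqrt{dN/\ell}$ is deduced from the Euclidean
Steinitz--Bergstr\"om theorem in the preprint \cite{OpenAI}, to which the
credit for the square root of $d$ belongs. Nothing else here depends on
that preprint. The term $\sqrt N$ is the known half order estimate. For
constant $F$, nonanticipative rounding is also studied under the name of
error diffusion. Adler et al.\ \cite{Adler1} proved that the greedy rule
has bounded error for each fixed polytope, and \cite{Adler2} relates its
invariant regions for simplices to lattice tilings. For finitely many
smooth vector fields, first order is attained by sum-up rounding
\cite{SBD}. The main new ingredients of the present paper are two lower
bounds which apply to all rules.

Section \ref{sec:results} contains the convergence theorems. The two
geometric results on which their sharpness rests are proved in section
\ref{sec:constant}.

\section{The Results}\label{sec:results}
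We need the following result, which is Theorem 1.1 of \cite{OpenAI}.
\begin{thm}\label{thm:SB}
There is an absolute constant $C_0$ such that any finite sequence
$u_1,\dots,u_r$ in the unit ball of $\R^d$ admits signs
$\epsilon_i\in\{-1,1\}$ with
\begin{equation*}
\Big|\sum_{i=1}^n\epsilon_iu_i\Big|\le C_0\sqrt d
\quad\text{for }1\le n\le r.
\end{equation*}
\end{thm}

Our main theorem is the following.
\begin{thm}\label{thm:main}
There are absolute constants $C_1,c_1>0$ such that the following holds for
all $K,T>0$ and all integers $d,N\ge1$ and $0\le\ell\le N$, with $\kappa$
as in \eqref{eq:kappa}.
\begin{enumerate}
\item[(a)] If $F$ has non-empty compact values and satisfies
\eqref{eq:Fbound} and \eqref{eq:FLip}, then there is a rule with look-ahead
$\ell$ such that
\begin{equation}\label{eq:main}
\max_{0\le n\le N}\abs{x(t_n)-\xi_n}\le C_1\kappa Ke^{LT}\dt
\end{equation}
for every solution $x$ of \eqref{eq:DI}. The rule and the bound extend to
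the solutions of $x'\in\co F(x)$, $x(0)=x_0$.
\item[(b)] There is a finite set $W\subset KB$ such that, for $F\equiv W$,
every rule with look-ahead $\ell$ has error at least $c_1\kappa K\dt$.
\end{enumerate}
\end{thm}
\begin{proof}
Condition \eqref{eq:FLip} passes from $F$ to $\co F$. Hence, if $\kappa=d$,
part (a) follows from Theorem \ref{thm:feedback}(a) below with $m=d+1$; the
proof of that theorem does not use the present one. Steps 1--3 treat the
other two terms in \eqref{eq:kappa}, and Step 4 proves (b). Whenever a
choice is not unique, we make it by a fixed function of the data involved.

\emph{Step 1.} Let $W_1,\dots,W_r\subset KB$ be compact, let
$v_i\in\co W_i$, and let $p\in\R^d$. Put $\rho=2C_0K\sqrt d$. We claim that
there are $w_i\in W_i$ with
\begin{equation}\label{eq:block}
\max_{1\le n\le r}\Big|\sum_{i=1}^n(v_i-w_i)\Big|\le\rho,
\qquad p\cdot\sum_{i=1}^r(v_i-w_i)\le0.
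\end{equation}
We use repeated halving, as in \cite{LSV}. Suppose first that each $v_i$ is
the mean of a list of $2^s$ points of $W_i$, with $s\ge1$. Split each list
into pairs $(w,w')$. Apply Theorem \ref{thm:SB} to all the vectors
$(w-w')/(2K)$, arranged by increasing $i$. From each pair keep $w$ if its
sign $\epsilon$ is $1$, and $w'$ otherwise. The mean of the shortened
$i$th list is
\begin{equation*}
v_i'=v_i+2^{1-s}\sum\epsilon\,\frac{w-w'}2,
\end{equation*}
where the sum runs over the pairs of that list. The partial sums of
$v_i-v_i'$ therefore have norm at most $2^{-s}\rho$. After reversing all
signs if necessary, we also have $p\cdot\sum_i(v_i-v_i')\le0$. We repeat
this until each list has one point. Since $\sum_{j=1}^s2^{-j}<1$, we obtain
\eqref{eq:block}. General points $v_i$ are limits of such means, so the
claim follows from the compactness of $W_1\times\dots\times W_r$.

\emph{Step 2.} Let $x'\in\co F(x)$ and $x(0)=x_0$. Almost everywhere on
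$[t_n,t_{n+1}]$ the derivative lies in the compact convex set
$\co F(x(t_n))+LK\dt B$, and hence so does its mean. If $v_n$ is the point
of $\co F(x(t_n))$ nearest to this mean, then
\begin{equation}\label{eq:consistency}
\abs{x(t_{n+1})-x(t_n)-\dt\,v_n}\le LK\dt^2.
\end{equation}
We describe two ways of choosing $w_n\in F(x(t_n))$ so that the sums
$S_n=\sum_{i<n}(v_i-w_i)$ stay small.

The first is to let $w_n$ maximize $S_n\cdot w$ over $F(x(t_n))$. This uses
$x$ only on $[0,t_n]$. It gives $\abs{S_{n+1}}^2\le\abs{S_n}^2+4K^2$, and
so
\begin{equation}\label{eq:S1}
\max_n\abs{S_n}\le2K\sqrt N.
\end{equation}

The second applies when $\ell\ge1$. Divide the indices $0,\dots,N-1$ into
consecutive blocks of length $\ell$, the last one possibly shorter. On the
block starting at $j\ell$, apply Step 1 with $p=S_{j\ell}$. Then $w_n$
depends on $x$ only up to time $t_{n+\ell}$. By \eqref{eq:block}, each full
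block increases $\abs{S}^2$ by at most $\rho^2$. Hence
$\abs{S_{j\ell}}\le\rho\sqrt j$, and
\begin{equation}\label{eq:S2}
\max_n\abs{S_n}\le\rho\big(\sqrt{N/\ell}+1\big)\le4C_0K\sqrt{dN/\ell}.
\end{equation}

\emph{Step 3.} Let $\tilde w_n$ be a point of $F(\xi_n)$ nearest to $w_n$,
and put $\xi_{n+1}=\xi_n+\dt\,\tilde w_n$. This defines a rule with
look-ahead $\ell$. Write $E_n=\abs{x(t_n)-\xi_n}$ and
$S^*=\max_n\abs{S_n}$. By \eqref{eq:FLip} we have
$\abs{w_n-\tilde w_n}\le LE_n$. Summing \eqref{eq:consistency}, we get
\begin{equation*}
E_n\le S^*\dt+L\dt\sum_{i<n}(E_i+K\dt).
\end{equation*}
By induction, $E_n+K\dt\le(S^*+K)(1+L\dt)^n\dt$. Since $\kappa\ge1$, the
bounds \eqref{eq:S1} and \eqref{eq:S2} complete the proof of (a), with
$C_1=\max\{8,4C_0+1\}$.

\emph{Step 4.} If $d=1$, then $\kappa=1$. Take $W=\{-K,K\}$ and a solution
with $x(t_1)=x_0$. Every Euler path misses this point by $K\dt$.

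Let $d\ge2$. By scaling we may assume that $K=4$. Put
\begin{equation*}
k=\min\{d-1,N\},\qquad
J=\min\Big\{k,\Big\lfloor\frac{N+\ell}{k+\ell}\Big\rfloor\Big\}\ge1.
\end{equation*}
We have $kJ\ge\kappa^2/8$. This is clear if $k=N$. Otherwise $k\ge d/2$,
and
\begin{equation*}
kJ\ge\min\Big\{k^2,\frac{kN}{2(k+\ell)}\Big\}
\ge\min\Big\{k^2,\frac{kN}{4\max\{k,\ell\}}\Big\}\ge\frac{\kappa^2}8.
\end{equation*}
Let $W\subset\R^{k+1}\subset\R^d$ be the set given by Theorem
\ref{thm:rounds} for these $k$ and $J$. It contains $0$.

For each $a\in\co W$ fix a piecewise constant function on $[0,\dt)$ with
values in $W$ and mean $a$. Given $a_1,\dots,a_J\in\co W$, define a
solution $x$ as follows. In each of the $k$ steps starting at time
$t_{(j-1)(k+\ell)}$, its derivative is the function fixed for $a_j$. At all
other times the derivative is zero. The $j$th group of $k$ steps ends at
the index
\begin{equation*}
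n_j=j(k+\ell)-\ell\le N.
\end{equation*}

Consider any rule with look-ahead $\ell$. The groups are separated by
$\ell$ idle steps, so the vector
\begin{equation*}
\zeta_j=\big(x(t_{n_j})-\xi_{n_j}\big)/\dt
\end{equation*}
depends only on $a_1,\dots,a_j$. Let $Y_j$ be the set of its possible
values, and let $\zeta_0=0$ and $Y_0=\{0\}$. The vector
$\zeta_{j-1}+ka_j-\zeta_j$ is a sum of Euler velocities, which belong to
$W$. Since $a_j$ can be chosen freely without changing $\zeta_{j-1}$, the
sets $Y_j$ satisfy \eqref{eq:rounds}. By Theorem \ref{thm:rounds}, the
error of the rule is at least $c_2\sqrt{kJ}\,\dt\ge c_2\kappa\dt/\sqrt8$.
\end{proof}

We now turn to nonanticipative rules, for which the constant can be made
explicit. We replace \eqref{eq:FLip} by the weaker condition
\begin{equation}\label{eq:coLip}
\mathcal H\big(\co F(x),\co F(y)\big)\le L\abs{x-y}.
\end{equation}
This allows $F$ to be discontinuous. For example, $F(x)$ may be the closure
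of the set of extreme points of a Lipschitz map with compact convex values.
Let $m$ be an integer such that
\begin{equation}\label{eq:Car}
\begin{gathered}
\text{for every $x$, each point of $\co F(x)$ is a convex combination}\\
\text{of at most $m$ points of $F(x)$.}
\end{gathered}
\end{equation}
By Carath\'eodory's theorem, $m=d+1$ is always admissible. If the values
have at most $M$ points, as in \cite[Theorem 2.3]{Sandberg2}, we may take
$m=\min\{M,d+1\}$, and the smoothness assumed there is not needed.

\begin{thm}\label{thm:feedback}
\leavevmode
\begin{enumerate}
\item[(a)] Let $F$ have non-empty compact values and satisfy
\eqref{eq:Fbound}, \eqref{eq:coLip} and \eqref{eq:Car}. There is a rule in
which $\xi_{n+1}$ is a function of $\xi_n$ and $x(t_n)$ alone, such that
\begin{equation}\label{eq:feedback}
\max_{0\le n\le N}\abs{x(t_n)-\xi_n}\le m\big(4e^{LT}-3\big)K\dt
\end{equation}
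for every solution of $x'\in\co F(x)$, $x(0)=x_0$.
\item[(b)] Let $2\le m\le d$ and $0<c<m$. There are a constant
compact-valued map $F$ satisfying \eqref{eq:Fbound} and \eqref{eq:Car}, and
an integer $N_0$, such that for all $N\ge N_0$ and $T>0$ every rule with
look-ahead $0$ has error greater than $cK\dt$.
\end{enumerate}
\end{thm}
In particular, over all constant $F$ in $\R^d$, $d\ge2$, and all $N$, the
best nonanticipative error bound lies between $dK\dt$ and $(d+1)K\dt$.
\begin{proof}
\emph{Step 1.} The rule keeps a shifted error close to $m\dt\co F(\xi_n)$.
This is a linearized form of the invariant used in \cite{Sandberg2}. The
removal of a point of largest weight goes back at least to Schneider
\cite{Schneider1}.

Write $G=\co F$, and let $a$ be the point of $G(x_0)$ nearest to the
origin. For $v\in G(x_0)$ we have $\abs{v-a}^2\le\abs v^2-\abs a^2\le K^2$.
Along any Euler path, therefore,
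\begin{equation}\label{eq:radius}
G(\xi_n)\subset a+K(1+Lt_n)B.
\end{equation}
Put $z_n=x(t_n)-\xi_n+m\dt\,a$, and let $q_n$ be the point of $G(\xi_n)$
nearest to $z_n/(m\dt)$. Write $q_n$ as a convex combination of at most $m$
points of $F(\xi_n)$, let $w_n$ be one of largest weight, and set
\begin{equation*}
\xi_{n+1}=\xi_n+\dt\,w_n.
\end{equation*}
The weight of $w_n$ is at least $1/m$, so
\begin{equation}\label{eq:remove}
mq_n-w_n\in(m-1)G(\xi_n).
\end{equation}

\emph{Step 2.} Let $E_n=\abs{x(t_n)-\xi_n}$, and let $\varepsilon_n$ be the
distance from $z_n$ to $m\dt\,G(\xi_n)$. Then $\varepsilon_0=0$. By
\eqref{eq:coLip} and convexity,
\begin{equation*}
x(t_{n+1})-x(t_n)\in\dt\,G(\xi_n)+L\dt(E_n+K\dt)B.
\end{equation*}
We have $z_{n+1}=z_n-\dt\,w_n+x(t_{n+1})-x(t_n)$, so \eqref{eq:remove}
gives
\begin{equation*}
z_{n+1}\in m\dt\,G(\xi_n)+\big(\varepsilon_n+L\dt(E_n+K\dt)\big)B.
\end{equation*}
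Since $G(\xi_n)\subset G(\xi_{n+1})+LK\dt B$, it follows that
\begin{equation*}
\varepsilon_{n+1}\le\varepsilon_n+L\dt\,E_n+(m+1)LK\dt^2.
\end{equation*}
Put $D_n=\varepsilon_n+mK(1+Lt_n)\dt$. By \eqref{eq:radius} we have
$E_n\le D_n$, and hence
\begin{equation*}
D_{n+1}\le(1+L\dt)D_n+3mLK\dt^2,\qquad D_0=mK\dt.
\end{equation*}
Thus $D_n+3mK\dt\le4mK\dt(1+L\dt)^n$, which proves (a).

\emph{Step 3.} For (b) we may assume that $K=1$ and work in
$\R^m\subset\R^d$. Choose $r$ with $c/m<r<1$ and a simplicial polytope $A$
with $rB\subset A\subset B$. The convex hull of a sufficiently dense finite
subset of $B$ in general position will do. Let $W$ be the union of the
segments from the origin to the vertices of $A$, and let $F\equiv W$. Each
point of $\co W=A$ has the form $sv$, where $0\le s\le1$ and $v$ lies in a
facet. A facet has $m$ vertices, so \eqref{eq:Car} holds.

Define a decreasing sequence of compact sets by $X_0=cB$ and
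\begin{equation*}
X_{j+1}=\big\{\zeta\in cB\ |\ \zeta-w+A\subset X_j
\text{ for some }w\in W\big\}.
\end{equation*}
Suppose that a rule with look-ahead $0$ has error at most $c\dt$. Any
solution can be changed after time $t_n$ so that its mean velocity on
$[t_n,t_{n+1}]$ is a prescribed point of $A$. This changes neither $\xi_n$
nor $\xi_{n+1}$. Backward induction on $n$ therefore shows that
$(x(t_n)-\xi_n)/\dt\in X_{N-n}$ for all solutions. In particular,
$0\in X_N$.

It thus suffices to show that $X=\bigcap_jX_j$ does not contain $0$.
Suppose that it does. As $W$ is compact, each $\zeta\in X$ has a $w\in W$
with $\zeta-w+A\subset X$. The set $Y=\{y\ |\ y+A\subset X\}$ is therefore
non-empty and compact, and
\begin{equation*}
Y+A\subset X\subset Y+W.
\end{equation*}
By Theorem \ref{thm:invariant} there is a unit vector $u$ with
\begin{equation*}
\max_{\zeta\in Y+A}u\cdot\zeta\ge m\max_{v\in A}u\cdot v\ge mr>c.
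\end{equation*}
This contradicts $X\subset cB$.
\end{proof}

\section{The case of a constant right-hand side}\label{sec:constant}
It remains to prove Theorems \ref{thm:rounds} and \ref{thm:invariant},
which were used for the lower bounds. For a non-empty compact set $Y$ and a
unit vector $u$, let $\sigma_Y(u)=\max_{y\in Y}u\cdot y$, and let $Y^u$ be
the set of maximizers. We recall the classical facts on mixed volumes that
the second proof requires.
\begin{thm}\label{thm:mixed}
The mixed volume $V(P_1,\dots,P_m)$ of polytopes in $\R^m$ is nonnegative
and symmetric. It is translation invariant and positively homogeneous in
each argument, and $V(P,\dots,P)=\vol P$. Moreover,
\begin{equation}\label{eq:mixed}
V(P_1,\dots,P_m)=\frac1m\sum_u\sigma_{P_1}(u)\,V'(P_2^u,\dots,P_m^u).
\end{equation}
Here $V'$ is the mixed volume in $u^\perp$, with $V'=1$ if $m=1$. The sum
runs over the unit vectors and has finitely many nonzero terms.
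\end{thm}
These statements can be found in \cite[Section 5.1]{Schneider2}.

We denote by $\Gamma(W)$ the set of all finite sums of elements of $W$,
with repetitions allowed.
\begin{thm}\label{thm:rounds}
There is an absolute constant $c_2>0$ with the following property. For all
integers $1\le J\le k$ there is a finite set $W\subset\R^{k+1}$, with
$0\in W\subset4B$, such that if $Y_0=\{0\}$ and
$Y_1,\dots,Y_J\subset RB$ satisfy
\begin{equation}\label{eq:rounds}
Y_{j-1}+k\co W\subset Y_j+\Gamma(W)\quad\text{for }1\le j\le J,
\end{equation}
then $R\ge c_2\sqrt{kJ}$.
\end{thm}
\begin{proof}
We construct $W$ so that many linear functionals are almost minimized on a
large part of some $Y_j$. We then show that this is impossible if $R$ is
small. Put
\begin{equation*}
\beta=\sqrt{kJ},\qquad\delta=k/\beta=\beta/J,\qquad
P=\big[-k^{-1/2},k^{-1/2}\big]^k.
\end{equation*}
Then $1\le\beta\le k$, and $P$ lies in the unit ball of $\R^k$. We write
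points of $\R^{k+1}$ as $(y,z)$ with $y\in\R^k$, and for $p\in P$ we set
\begin{equation*}
g_p(y,z)=z-p\cdot y.
\end{equation*}

\emph{Step 1.} Given a finite set $\Pi\subset\R^{k+1}$, call $p\in P$
\emph{good} if
\begin{enumerate}
\item[(i)] $\beta g_p(w)\ge1$ for all $w\in\Pi$;
\item[(ii)] there are points $w_i=(y_i,z_i)\in\Pi$, $1\le i\le k$, with
$\beta g_p(w_i)\le2$ and $\abs{\det(y_1,\dots,y_k)}\ge4^{-k}$;
\item[(iii)] $\sum_{w\in\Pi}e^{-2\beta g_p(w)}\le2k$.
\end{enumerate}
We show that for some $\Pi\subset4B$,
\begin{equation}\label{eq:good}
\vol\{p\in P\ |\ p\text{ is good}\}\ge e^{-19k}k^{-k/2}.
\end{equation}

Let $\nu$ be the uniform probability measure on the vertices of $P$, which
are unit vectors. For $p\in P$ let
\begin{equation*}
\psi(p)=\int e^{\beta p\cdot y}\,\nu(dy)
=\prod_{i=1}^k\cosh\big(\beta p_i/\sqrt k\big),\qquad
\nu_p(dy)=\frac{e^{\beta p\cdot y}}{\psi(p)}\,\nu(dy).
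\end{equation*}
Since $\abs{\beta p_i/\sqrt k}\le1$, we have $1\le\psi<2^k$. Hence there is
an $\alpha\in\{1,2,4,\dots,2^{k-1}\}$ such that the set
$P'=\{p\in P\ |\ \alpha\le\psi(p)<2\alpha\}$ has volume at least
$k^{-1}\vol P$. Let $\Pi$ be a Poisson point process on
$\R^k\times[-1,3]$ with the finite intensity measure
\begin{equation*}
\frac{k\beta}{\alpha}\,e^{\beta z}\,\nu(dy)\,dz.
\end{equation*}
Almost surely, $\Pi$ is a finite subset of $4B$.

Fix $p\in P'$, and replace the coordinate $z$ by $s=\beta g_p(y,z)$. The
intensity becomes
\begin{equation*}
k\theta e^s\,\nu_p(dy)\,ds,\qquad\theta=\psi(p)/\alpha\in[1,2),
\end{equation*}
restricted to $-1\le s/\beta+p\cdot y\le3$. This restriction is
automatically satisfied when $1\le s\le2$. The parts of $\Pi$ in the
regions $s<1$, $1\le s\le2$ and $s>2$ are independent.

The first region has mass at most $2ek\le6k$, so it is empty with
probability at least $e^{-6k}$.

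The second region has mass $\lambda=k\theta(e^2-e)\in[k,10k]$. It contains
exactly $k$ points with probability
$e^{-\lambda}\lambda^k/k!\ge e^{-10k}$. Given this event, their components
$y_1,\dots,y_k$ are independent with law $\nu_p$. Under $\nu_p$ the
coordinates of $y$ are independent, with variances at least
$1/(k\cosh^21)$. Expanding the square of the determinant, we get
\begin{equation*}
\mathbb E\det(y_1,\dots,y_k)^2=k!\,\det\big(\mathbb E\,y_1y_1^{\top}\big)
\ge\frac{k!}{(k\cosh^21)^k}\ge8^{-k}.
\end{equation*}
By Hadamard's inequality the squared determinant is at most one. It is
therefore at least $16^{-k}$ with conditional probability at least
$8^{-k}-16^{-k}\ge16^{-k}$.

The sum of $e^{-2s}$ over the points of the third region has expectation at
most $2ke^{-2}\le k/2$. It is thus at most $k$ with probability at least
$1/2$.

When all these events occur, $p$ is good. By Fubini's theorem, the expected
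volume of the good set is at least
\begin{equation*}
\tfrac12\,e^{-16k}16^{-k}\cdot k^{-1}2^kk^{-k/2}\ge e^{-19k}k^{-k/2}.
\end{equation*}
We fix a realization satisfying \eqref{eq:good}, and put $W=\Pi\cup\{0\}$.

\emph{Step 2.} Let the sets $Y_j$ be as in the statement. They are
non-empty by \eqref{eq:rounds}. We shall take $c_2\le1$, so it is enough to
consider $0<R\le\beta$. For $p\in P$ define $H_j(p)=\inf_{Y_j}g_p$ and
\begin{equation*}
Z_j(p)=\big\{y\ |\ \text{for some $z$, }(y,z)\in\overline{Y_j}
\text{ and }g_p(y,z)\le H_j(p)+5\delta\big\}.
\end{equation*}
We claim that for each good $p$ there is a $j\in\{1,\dots,J\}$ with
\begin{equation}\label{eq:large}
\vol Z_j(p)\ge e^{-16k}.
\end{equation}

Since $H_0(p)=0$ and $H_J(p)\ge-2R$, some $j$ satisfies
\begin{equation*}
H_{j-1}(p)-H_j(p)\le2R/J\le2\delta.
\end{equation*}
Choose $\zeta\in Y_{j-1}$ with $g_p(\zeta)\le H_{j-1}(p)+\delta$. Let
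$b=\sum_ia_iw_i$, where the $w_i$ are as in (ii) and $0\le a_i\le1$. Then
$b\in k\co W$ and $g_p(b)\le2\delta$. By \eqref{eq:rounds} we can write
$\zeta+b=\zeta'+\gamma$ with $\zeta'\in Y_j$ and $\gamma\in\Gamma(W)$. This
gives
\begin{equation*}
\big(g_p(\zeta')-H_j(p)\big)+g_p(\gamma)\le5\delta.
\end{equation*}
Both terms on the left are nonnegative, the second by (i). Hence the
$y$-component of $\zeta'$ lies in $Z_j(p)$, and $\beta g_p(\gamma)\le5k$.
By (i), (iii) and the inequality $(1-t)^{-1}\le e^{2t}$ for $0\le t\le1/2$,
the number of such $\gamma$ is at most
\begin{equation*}
e^{10k}\sum_{\gamma\in\Gamma(W)}e^{-2\beta g_p(\gamma)}
\le e^{10k}\prod_{w\in\Pi}\big(1-e^{-2\beta g_p(w)}\big)^{-1}\le e^{14k}.
\end{equation*}
As the $a_i$ vary, the $y$-components of $\zeta+b$ fill a parallelepiped of
volume at least $4^{-k}$. We have covered it by at most $e^{14k}$
translates of $Z_j(p)$, and \eqref{eq:large} follows.

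\emph{Step 3.} The functions $H_j$ are continuous, so the sets
\begin{equation*}
\mathcal Z_j=\{(p,y)\ |\ p\in P,\ y\in Z_j(p)\}\subset\R^{2k}
\end{equation*}
are compact. By \eqref{eq:good} and \eqref{eq:large},
\begin{equation}\label{eq:vollower}
\sum_{j=1}^J\vol\mathcal Z_j\ge e^{-35k}k^{-k/2}.
\end{equation}
Take $(p,y)$ and $(p',y')$ in $\mathcal Z_j$, with corresponding points
$(y,z)$ and $(y',z')$ in $\overline{Y_j}$. Adding the inequalities
\begin{equation*}
g_p(y,z)\le g_p(y',z')+5\delta,\qquad
g_{p'}(y',z')\le g_{p'}(y,z)+5\delta,
\end{equation*}
we obtain
\begin{equation}\label{eq:monotone}
(p-p')\cdot(y-y')\ge-10\delta.
\end{equation}

So $\mathcal Z_j$ is almost a monotone relation. We apply Minty's change of
variables \cite{Minty}, in the form $(p,y)\mapsto(Rp+y,y)$, which has
determinant $R^k$. The first component of the image lies in $2RB$. If two
points have the same first component, \eqref{eq:monotone} gives
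$\abs{y-y'}^2\le10R\delta$. Each fibre of the image therefore lies in a
ball of radius $\sqrt{10R\delta}$. The unit ball of $\R^k$ has volume at
most $(2\pi e/k)^{k/2}$, so Fubini's theorem yields
\begin{equation*}
\vol\mathcal Z_j\le(2\pi e/k)^k(40R\delta)^{k/2}.
\end{equation*}
We insert this in \eqref{eq:vollower}, use $J\le2^k$, and take $k$th roots:
\begin{equation*}
e^{-35}k^{-1/2}\le\frac{4\pi e}{k}\sqrt{40R\delta}.
\end{equation*}
Thus $R\ge c_2k/\delta=c_2\sqrt{kJ}$ with an absolute constant $c_2>0$.
\end{proof}

The last proof examines the faces of an invariant set, in the spirit of
B\'ar\'any's work on balancing games \cite{Barany}. Its second step is the
classical computation of the covering radius of the standard simplex; see
\cite{KL}.
\begin{thm}\label{thm:invariant}
Let $A\subset\R^m$, $m\ge2$, be a simplicial polytope with the origin in
its interior. Let $W\subset A$ meet the boundary of $A$ only in vertices.
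If a non-empty compact set $Y$ satisfies
\begin{equation}\label{eq:invariant}
Y+A\subset Y+W,
\end{equation}
then $\sigma_Y(u)\ge(m-1)\sigma_A(u)$ for the outer unit normal $u$ of some
facet of $A$.
\end{thm}
\begin{proof}
Let $U$ be the set of outer unit normals of the facets of $A$.

\emph{Step 1.} Fix $u\in U$. Let $v_0,\dots,v_{m-1}$ be the vertices of
$A^u$, and let $\Lambda\subset u^\perp$ be the lattice generated by the
vectors $v_i-v_0$. For $y\in Y^u$ and $a\in A^u$, use \eqref{eq:invariant}
to write $y+a=y'+w$ with $y'\in Y$ and $w\in W$. Taking the scalar product
with $u$ shows that $y'\in Y^u$ and $w\in A^u$. Hence $w$ is one of the
$v_i$, and
\begin{equation*}
y+(a-v_0)\in Y^u+\Lambda.
\end{equation*}
The set $Y^u+\Lambda$ is thus stable under addition of elements of
$A^u-v_0$ and of $\Lambda$. Each vector in $u^\perp$ is the sum of a
lattice vector and of vectors $s_i(v_i-v_0)\in A^u-v_0$ with $0\le s_i<1$.
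It follows that $Y^u+\Lambda$ is the whole hyperplane
$\{y\ |\ u\cdot y=\sigma_Y(u)\}$.

\emph{Step 2.} On this hyperplane, use affine coordinates
$s_1,\dots,s_{m-1}$ with respect to the basis $v_i-v_0$. Then
$\Lambda=\Z^{m-1}$, and $A^u$ is a translate of the standard simplex. Put
\begin{equation*}
\alpha_i=\min_{Y^u}s_i,\qquad
\lambda_u=\max_{Y^u}\sum_{i=1}^{m-1}(s_i-\alpha_i).
\end{equation*}
Let $0<\varepsilon<1$. By Step 1, the point with coordinates
$\alpha_i-\varepsilon$ is congruent modulo $\Z^{m-1}$ to a point of $Y^u$.
The coordinates of the latter point must be at least
$\alpha_i+1-\varepsilon$. Letting $\varepsilon\to0$, we find that
\begin{equation*}
\lambda_u\ge m-1.
\end{equation*}
The simplex
\begin{equation*}
\Sigma_u=\Big\{s\ \Big|\ s_i\ge\alpha_i\text{ for all }i,\
\sum_i(s_i-\alpha_i)\le\lambda_u\Big\}
\end{equation*}
is a translate of $\lambda_uA^u$. It contains $Y^u$, and each of its $m$
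facets meets $Y^u$. Choose one point of $Y^u$ in each of these facets.

\emph{Step 3.} Let $Q$ be the convex hull of the points chosen for all
$u\in U$. For $u\in U$ we have $\sigma_Q(u)=\sigma_Y(u)$, and $Q^u$ lies in
$\Sigma_u$ and meets all its facets. The support functions of $Q^u$ and
$\Sigma_u$ therefore agree at the facet normals of $A^u$ in $u^\perp$. By
\eqref{eq:mixed} in dimension $m-1$,
\begin{equation*}
V'(Q^u,A^u,\dots,A^u)=V'(\Sigma_u,A^u,\dots,A^u)
=\lambda_u\vol_{m-1}A^u.
\end{equation*}
We now apply \eqref{eq:mixed} twice in dimension $m$, using the symmetry of
$V$. Since $\sigma_A>0$, the terms with $u\notin U$ in the second
application are nonnegative and may be dropped. This gives
\begin{align*}
\sum_{u\in U}\sigma_Y(u)\vol_{m-1}A^u
&=mV(Q,A,\dots,A)=mV(A,Q,A,\dots,A)\\
&\ge\sum_{u\in U}\sigma_A(u)\,V'(Q^u,A^u,\dots,A^u)\\
&\ge(m-1)\sum_{u\in U}\sigma_A(u)\vol_{m-1}A^u.
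\end{align*}
Hence $\sigma_Y(u)\ge(m-1)\sigma_A(u)$ for at least one $u\in U$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Adler1}
R.~L. Adler, B.~Kitchens, M.~Martens, C.~Pugh, M.~Shub, and C.~Tresser.
Convex dynamics and applications.
\emph{Ergodic Theory Dynam. Systems}, 25:321--352, 2005.

\bibitem{Adler2}
R.~Adler, T.~Nowicki, G.~\'Swirszcz, C.~Tresser, and S.~Winograd.
Error diffusion on simplices: invariant regions, tessellations and
acuteness. Stony Brook IMS preprint 14-04, 2014.

\bibitem{Barany}
I.~B\'ar\'any. On a class of balancing games.
\emph{J. Combin. Theory Ser. A}, 26:115--126, 1979.

\bibitem{DF}
A.~L. Dontchev and E.~M. Farkhi. Error estimates for discretized
differential inclusions. \emph{Computing}, 41:349--358, 1989.

\bibitem{Grammel}
G.~Grammel. Towards fully discretized differential inclusions.
\emph{Set-Valued Anal.}, 11:1--8, 2003.

\bibitem{KL}
R.~Kannan and L.~Lov\'asz. Covering minima and lattice-point-free convex
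bodies. \emph{Ann. of Math.}, 128:577--602, 1988.

\bibitem{LSV}
L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi. Discrepancy of set-systems
and matrices. \emph{European J. Combin.}, 7:151--160, 1986.

\bibitem{Minty}
G.~J. Minty. Monotone (nonlinear) operators in Hilbert space.
\emph{Duke Math. J.}, 29:341--346, 1962.

\bibitem{OpenAI}
OpenAI. The Euclidean Steinitz--Bergstr\"om theorem. Preprint,
September 24, 2026. Result 097 at \texttt{github.com/openai/math}.

\bibitem{SBD}
S.~Sager, H.~G. Bock, and M.~Diehl. The integer approximation error in
mixed-integer optimal control. \emph{Math. Program.}, 133:1--23, 2012.

\bibitem{Sandberg1}
M.~Sandberg. Convergence of the forward Euler method for nonconvex
differential inclusions. \emph{SIAM J. Numer. Anal.}, 47:308--320, 2008.

\bibitem{Sandberg2}
M.~Sandberg. The Forward Euler scheme for nonconvex Lipschitz differential
inclusions converges with rate one. arXiv:0901.4811, 2009.

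\bibitem{Schneider1}
R.~Schneider. A measure of convexity for compact sets.
\emph{Pacific J. Math.}, 58:617--625, 1975.

\bibitem{Schneider2}
R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}.
Cambridge University Press, second edition, 2014.

\bibitem{Veliov}
V.~M. Veliov. Relaxation of Euler-type discrete-time control system. In
\emph{Large-Scale Scientific Computing}, pages 134--141. Springer, 2015.

\end{thebibliography}
\end{document}
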